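# Almost sure global end-effector formation control for mixed fully- and under-actuated planar manipulators with flexible joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulator that loses an actuator can hold its end-effector only on a reduced workspace, which makes it hard for a team to reach a formation. Peng, Jayawardhana and Xin proposed a virtual-spring controller for such teams and stated a local convergence theorem for two-link manipulators that avoid certain singular postures. We strengthen this theorem for gravity-free planar manipulators with any number of links, each having at least one active joint and at most one frictionless passive joint. For the unchanged controller, we remove the singularity assumption and characterize both local asymptotic stability and exponential decay of the energy. We then add a randomized switching rule that uses the same measurements and no communication. From every initial state, the end-effectors converge to the desired shape with probability one. This requires a connected graph, a reachable shape, and that no desired posture hides an oscillation of a passive base joint. For two-link manipulators, the last condition is automatic unless two inertial parameters of a passive-active manipulator coincide. The distance-based version also requires a rigid framework with positive edge lengths and locally known desired angles.

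## 1 Introduction

Many cooperative tasks require several manipulators to hold their end-effectors in a prescribed shape. For fully-actuated manipulators, Wu et al. [14] achieve this by placing virtual springs along the edges of a formation graph. The springs penalize errors either in distances or in displacements.

Actuator faults make the problem harder, because the active joints no longer determine the end-effector position. Peng, Jayawardhana and Xin treat passive-active (PA) manipulators starting from rest in [10]. In [11], which is the work closest to this paper, they put torsional springs at the joints and also allow active-passive (AP) manipulators. Their virtual springs connect virtual end-effectors, obtained by setting the passive angles to zero. Theorem 3.1 of [11] states that this controller solves the formation problem locally.

That theorem has three limitations. Firstly, it is local, and the controller can fail on an open set of initial states. Secondly, it is restricted to two links, excludes a family of singular postures, and gives no rate. Thirdly, its proof equates the two summands of a chain-rule expansion, which is not valid in general (see Section 4.1).

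Global or almost global results are known for point agents moving freely in the plane. They use a perturbed gradient law [13], a triangulated graph [5], or the exchange of scalars over any connected graph [15]. For such agents, every placement of the shape is admissible. For manipulators, the placement must be compatible with all the workspaces. These are generally nonconvex, they are circles for underactuated two-link manipulators, and no agent need know all of them. We are not aware of an earlier global result in this setting.

We consider planar manipulators with any number of links, at least one active joint, and at most one frictionless passive joint each. This class contains all the manipulators of [11]. Our contributions are as follows.

Firstly, we determine the *exceptional* postures, at which a passive joint can oscillate without affecting the other joints. For two links, the only one is the folded posture of a PA manipulator with $\alpha_{i,2}=\alpha_{i,3}$, in the notation of Section 2.1. These parameters are already excluded in the proof in [11].

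Secondly, we show that the controller of [11] makes the desired set locally asymptotically stable if and only if that set contains no exceptional posture. The decay is then at least polynomial, and we characterize when it is exponential (Theorem 3.1). The tool is the Łojasiewicz inequality, whose use for fully damped second-order systems is classical [3,8].

Thirdly, we add a randomized rule under which the desired shape is reached from every initial state with probability one (Theorem 3.2). The shape must be reachable and involve no exceptional posture. The graph must be connected, and for the distance-based method the framework must be rigid with positive edge lengths and locally known angles. After a random time with finite moments of all orders, the controller coincides with that of [11].

The idea that only unsatisfied agents resample, and the device of moving them successively to a fixed solution, come from decentralized constraint satisfaction on finite sets [6]. Here the constraints are met only asymptotically, the agents have underactuated dynamics, and their clocks are not synchronized.

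Section 2 describes the model and the problem. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Preliminaries and Problem Formulation

*Notation:* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\cdot|$ be the Euclidean norm. A symbol without the agent index denotes the stacked vector or block diagonal matrix. The positive constants $c$ and $C$ may change from line to line.

We use two inequalities of Łojasiewicz [9], [4, Section 6]. Let $f$ be real analytic on an open subset $O$ of an analytic manifold.

**L1.** If $g$ is locally Lipschitz on $O$ and vanishes on $f^{-1}(0)$, then on each compact subset of $O$ we have $|f|\ge c|g|^r$ for some $c>0$ and $r>1$.

**L2.** Near each zero of $f$, we have $|\nabla f|\ge c|f|^\mu$ for some $c>0$ and $\mu\in[1/2,1)$.

Inequality L1 follows by a finite covering from its usual local form, in which $g$ is the distance to $f^{-1}(0)$.

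### 2.1 Manipulator Dynamics and Kinematics

Consider $N\ge2$ serial manipulators with fixed bases in a gravity-free plane. Manipulator $i$ has $n_i$ revolute joints, with relative angles $q_i\in\mathbb R^{n_i}$ that vanish when it is stretched. Every link has positive length, mass and moment of inertia. Its center of mass lies on the link, at a positive distance from its joint. As in [11], joint limits and collisions are not modeled. The dynamics are

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+B_i\dot q_i+K_iq_i=u_i. \tag{1}
$$

The stiffness $K_i$ is diagonal and positive definite. The viscous friction $B_i$ is diagonal and nonnegative, and may be zero. The matrix $\dot M_i-2C_i$ is skew-symmetric [12].

A joint is *passive* if its entry of $u_i$ is identically zero, and *active* otherwise. A passive joint without friction is called *free*. **Throughout the paper, every manipulator has at least one active joint and at most one free joint.**

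Let $\theta_i\in\mathbb R^{d_i}$ and $\psi_i$ collect the active and passive angles. Let $K_i^{\rm a}$ and $K_i^{\rm u}$ be the corresponding stiffness matrices, and put $d=\sum_i d_i$.

Omit the index $i$ for a moment. Let $o_j$ be the position of joint $j$, and let $c_l$, $m_l$ and $I_l$ be the center of mass, mass and moment of inertia of link $l$. Then

$$
M_{jk}(q)=\sum_{l\ge\max\{j,k\}}\big[I_l+m_l(c_l-o_j)^{\rm T}(c_l-o_k)\big]. \tag{2}
$$

This matrix is analytic, $2\pi$-periodic, uniformly positive definite, and independent of the base angle $q_1$. For two links,

$$
M_{11}=\alpha_1+\alpha_2+2\alpha_3\cos q_2,\qquad M_{12}=\alpha_2+\alpha_3\cos q_2,\qquad M_{22}=\alpha_2,
$$

with positive constants $\alpha_1,\alpha_2,\alpha_3$. The setting of [11] is $n_i=2$ and $B_i=0$. There, the free joint is the second joint of an AP manipulator and the first joint of a PA manipulator.

Let $x_i^{\rm end}\in\mathbb R^2$ be the end-effector position. At rest, (1) forces $\psi_i=0$. The reachable space $\mathcal W\subset\mathbb R^{2N}$ is therefore the set of values of $x^{\rm end}$ with $\psi=0$.

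### 2.2 Formation Graph and Problem Description

Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$ with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. For a reference configuration $x^*$, the desired shapes and the desired reachable shapes are

$$
\mathcal S=\{x:\ x_i=Rx_i^*+b\ \text{for all } i,\ \text{for some } R\in\mathcal R,\ b\in\mathbb R^2\},\qquad \mathcal S_W=\mathcal S\cap\mathcal W. \tag{3}
$$

The group $\mathcal R$ and the edge function $f_{\mathcal G}$ depend on the method.

- For the *distance-based* method, $\mathcal R=\mathbf{SO}(2)$ and $f_{\mathcal G}(x)=(|x_i-x_j|^2)_{(i,j)\in\mathcal E}$.
- For the *displacement-based* method, $\mathcal R=\{I_2\}$ and $f_{\mathcal G}(x)=(x_i-x_j)_{(i,j)\in\mathcal E}$.

In the distance-based method, the framework $(\mathcal G,x^*)$ is *rigid* if $\mathcal S$ is relatively open in $\{x:f_{\mathcal G}(x)=f_{\mathcal G}(x^*)\}$. Infinitesimal rigidity, which is assumed in [11], implies rigidity [2].

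**Problem 2.1.** Design controllers such that $x^{\rm end}(t)\to\mathcal S_W$ and $\dot q(t)\to0$. Manipulator $i$ may measure only $q_i$, $\dot q_i$, and the positions of the joints and end-effectors of its neighbors.

These are the objective and the measurements of [11]. The controller in Section 3.3 is static, as in [11]. The controller in Section 3.4 also stores a mode and a set-point.

## 3 Proposed Distributed Formation Controller

We first study a single manipulator and then introduce the couplings. The local analysis of Section 3.3 supplies the decay estimate on which the global design of Section 3.4 rests.

### 3.1 The Exceptional Postures

All our controllers apply the active torques

$$
u_i^{\rm a}=K_i^{\rm a}\theta_i-k_D\dot\theta_i-f_i,\qquad k_D>0, \tag{4}
$$

and differ only in $f_i$. Substituting (4) into (1) gives

$$
M_i\ddot q_i+C_i\dot q_i+D_i\dot q_i+w_i=0. \tag{5}
$$

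Here $w_i$ equals $f_i$ at the active joints and $K_i^{\rm u}\psi_i$ at the passive joints. The matrix $D_i$ is diagonal. Its entry at a free joint is zero, and its other diagonal entries are positive. The energy of manipulator $i$ satisfies

$$
E_i:=\tfrac12\dot q_i^{\rm T}M_i\dot q_i+\tfrac12\psi_i^{\rm T}K_i^{\rm u}\psi_i,\qquad
\dot E_i=-f_i^{\rm T}\dot\theta_i-\dot q_i^{\rm T}D_i\dot q_i. \tag{6}
$$

If the base joint is free, define the set of *exceptional postures*

$$
X_i=\Big\{\theta_i\in\mathbb T^{d_i}:\ M_{i,1j}=\frac{\partial M_{i,11}}{\partial q_{i,j}}=0\ \text{ at }\psi_i=0,\ \text{for all } j\ge2\Big\}.
$$

Otherwise, put $X_i=\emptyset$. The set $X_i$ is closed. It does not contain the stretched posture $0$, because (2) gives $M_{i,1n_i}(0)>0$. Let

$$
X=\{\theta\in\mathbb T^d:\ \theta_i\in X_i\text{ for some }i\}.
$$

We call $\theta$ *coupled* if, for every manipulator $i$ with a free joint $p$, we have $M_{i,jp}\ne0$ at $(\theta_i,\psi_i=0)$ for some $j\neq p$. A coupled $\theta$ is not in $X$.

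For two-link manipulators, $X_i$ is empty except for a frictionless PA manipulator with $\alpha_{i,2}=\alpha_{i,3}$, where $X_i=\{\pi\}$. Coupling fails only when a frictionless PA manipulator has $\alpha_{i,2}+\alpha_{i,3}\cos\theta_i=0$.

The next lemma extends the two-link results in [7, Chapter 8] and [11, Lemmas 3.1 and 3.2].

**Lemma 3.1.** *Suppose that a solution of (5) has constant $f_i$ and $D_i\dot q_i=0$ on a time interval of positive length. Then $f_i=0$, and either $E_i=0$ or $\theta_i\in X_i$. Conversely, if $\theta_i\in X_i$, then (5) with $f_i=0$ has solutions in which $\theta_i$ is constant and the base joint alone oscillates, with any amplitude, while the other passive angles are zero.*

For a constant set-point $\gamma_i\in\mathbb R^{d_i}$ and a gain $k_P>0$, consider

$$
f_i=k_P(\theta_i-\gamma_i),\qquad H_i:=E_i+\tfrac12k_P|\theta_i-\gamma_i|^2. \tag{7}
$$

By (6), $\dot H_i=-\dot q_i^{\rm T}D_i\dot q_i\le0$.

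**Lemma 3.2.** *Let $\mathcal K\subset\mathbb T^{d_i}\setminus X_i$ be compact, and let $0<\varepsilon<\bar H$. There is a time $T$ such that every solution of (5) and (7) with $\gamma_i\in\mathcal K$ modulo $2\pi$ and $H_i(0)\le\bar H$ satisfies $H_i(t)\le\varepsilon$ for $t\ge T$.*

These lemmas are proved in Appendices A and B.

### 3.2 The Virtual Springs and the Local Shape Test

Following [11], the virtual end-effector $\widehat x_i(\theta_i)$ is the value of $x_i^{\rm end}$ at $\psi_i=0$. The virtual springs have the potential

$$
V(\theta)=\tfrac12e^{\rm T}k_Se,\qquad e=f_{\mathcal G}(\widehat x(\theta))-f_{\mathcal G}(x^*), \tag{8}
$$

where $k_S$ is diagonal and positive definite. The function $V$ is analytic on $\mathbb T^d$. Its partial gradient $\nabla_iV:=\partial V/\partial\theta_i$ depends only on $\theta_i$ and on $\widehat x_j$, $j\in\mathcal N_i$. As in [11], $\widehat x_j$ is computed from the measured positions and the geometry of neighbor $j$. Define

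$$
Z=\{\theta\in\mathbb T^d:V(\theta)=0\},\qquad Z_*=\{\theta\in\mathbb T^d:\widehat x(\theta)\in\mathcal S\}.
$$

Then $\widehat x(Z_*)=\mathcal S_W$. For the displacement-based method on a connected graph, $Z_*=Z$. For the distance-based method on a rigid framework, $Z_*$ is open and closed in $Z$, but $Z$ may also contain flipped or reflected shapes.

To detect these, we give manipulator $i$ the test function

$$
g_i(\theta)=\min_{R\in\mathcal R}\sum_{j\in\mathcal N_i}\big|\widehat x_j-\widehat x_i-R(x_j^*-x_i^*)\big|^2. \tag{9}
$$

It is Lipschitz and vanishes on $Z_*$. The following lemma shows that manipulators which pass this test need not move when the others go to a desired configuration.

**Lemma 3.3.** *Let $\mathcal G$ be connected. For the distance-based method, let $(\mathcal G,x^*)$ also be rigid with positive edge lengths. Let $\theta^\circ\in Z_*$. If $\theta\in\mathbb T^d$ is such that every $i$ satisfies $g_i(\theta)=0$ or $\theta_i=\theta_i^\circ$, then $\theta\in Z_*$.*

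The proof is in Appendix C.

### 3.3 Stability Analysis of the Virtual-Spring Controller

The controller of [11] is (4) with

$$
f_i=\nabla_iV(\theta). \tag{10}
$$

The closed loop is an analytic system $\dot y=F(y)$ with state $y=(\theta,\psi,\dot q)$, where $\theta\in\mathbb T^d$. By (6),

$$
U:=V+\sum_iE_i\qquad\text{satisfies}\qquad\dot U=-\dot q^{\rm T}D\dot q. \tag{11}
$$

The sublevel sets of $U$ are compact, so solutions exist for all $t\ge0$.

**Theorem 3.1.** *Consider the manipulators of Section 2.1 under the controller (4), (10), with any graph and either method. Let $Z_0$ be a nonempty open and closed subset of $Z$, and let $\Gamma_0=\{y:\theta\in Z_0,\ \psi=0,\ \dot q=0\}$.*

*(i) The set $\Gamma_0$ is locally asymptotically stable if and only if $Z_0\cap X=\emptyset$. In that case, there are $a,C>0$ such that*

$$
U(y(t))\le C(1+t)^{-a} \tag{12}
$$

*for all $y(0)$ near $\Gamma_0$. Otherwise, $\dot q(t)\not\to0$ for some initial states arbitrarily close to $\Gamma_0$.*

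*(ii) If every $\theta\in Z_0$ is coupled, then every solution starting near $\Gamma_0$ converges to a single point of $\Gamma_0$.*

*(iii) A bound $U(y(t))\le Ce^{-ct}U(y(0))$ holds for all $y(0)$ near $\Gamma_0$ if and only if every $\theta\in Z_0$ is coupled and $|\nabla V|^2\ge c'V$ near $Z_0$ for some $c'>0$.*

**Remark 3.1.** Take $Z_0=Z_*$ in the setting of [11], with $\alpha_{i,2}\ne\alpha_{i,3}$ for the PA manipulators. Part (i) then gives the local convergence stated in [11, Theorem 3.1], without any of the singularity conditions A1–A3 imposed there.

The inequality in (iii) holds, for example, if $\partial e/\partial\theta$ has full row rank or full column rank at every point of $Z_0$. In the first case $|\nabla V|\ge c|e|$ nearby, and in the second case the point is a nondegenerate minimum.

**Proof.** By L2 and compactness, there is an open set $O\supset Z_0$ with $\overline O\cap Z=Z_0$ on which

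$$
|\nabla V|\ge cV^\mu\qquad\text{for some }\mu\in[1/2,1). \tag{13}
$$

If $Z_0\cap X=\emptyset$, we also take $O$ disjoint from $X$. Choose $\delta_0\in(0,1)$ below all values of $V$ on $\partial O$. For $0<\delta\le\delta_0$, the sets

$$
\Omega_\delta=\{y:\theta\in O,\ U(y)\le\delta\}
$$

are compact and positively invariant, and they form a neighborhood basis of $\Gamma_0$. Hence $\Gamma_0$ is stable.

Let $\Phi_t$ be the flow. The energy lost in unit time,

$$
\Delta(y)=U(y)-U(\Phi_1(y))=\int_0^1\dot q^{\rm T}D\dot q\,dt,
$$

is analytic in $y$, because solutions of an analytic system depend analytically on their initial states.

*Part (i).* Let $Z_0\cap X=\emptyset$. Suppose that $\theta\in O$ and $\Delta(y)=0$. Then $D\dot q=0$ on $[0,1]$, so $\theta$ and all $f_i$ are constant there. Lemma 3.1 gives $\nabla V(\theta)=0$ and $E_i=0$ for all $i$. By (13), $U(y)=0$.

We can therefore apply L1 with $f=\Delta$ and $g=U$. This gives $\Delta\ge cU^r$ on $\Omega_{\delta_0}$ for some $r>1$. Write $U_k=U(y(k))$. As long as $U_{k+1}>0$, convexity gives

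$$
U_{k+1}^{1-r}-U_k^{1-r}\ge(r-1)U_k^{-r}(U_k-U_{k+1})\ge(r-1)c.
$$

Summing over $k$ and using the monotonicity of $U$ proves (12) with $a=1/(r-1)$. Thus $\Gamma_0$ is asymptotically stable.

Suppose instead that some $\theta\in Z_0$ has $\theta_i\in X_i$. Since $\nabla V(\theta)=0$, Lemma 3.1 provides arbitrarily small periodic solutions in which only the base joint of manipulator $i$ moves. These have $\dot q\not\to0$.

*Part (ii).* Equation (5) gives, on $\Omega_{\delta_0}$,

$$
c|F(y)|\le|\dot q|+|\psi|+|\nabla V|\le C|F(y)|. \tag{14}
$$

The function $t\mapsto F(\Phi_t(y))$ solves the variational equation along $\Phi_t(y)$. Hence $|F(\Phi_t(y))|\le e^{Ct}|F(y)|$ for $y\in\Omega_{\delta_0}$ and $t\ge0$.

Assume that all points of $Z_0$ are coupled. We claim that, for small $\delta$,

$$
\Delta\ge c|F|^2\quad\text{on }\Omega_\delta. \tag{15}
$$

If not, there are $y_k\to y^\circ\in\Gamma_0$ with $F(y_k)\neq0$ and $\Delta(y_k)/|F(y_k)|^2\to0$. A subsequence of $F(\Phi_t(y_k))/|F(y_k)|$ converges uniformly on $[0,1]$ to a nonzero solution $(v,\dot v)$ of the linearization at $y^\circ$:

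$$
M(q^\circ)\ddot v+D\dot v+\nabla^2\Pi(q^\circ)v=0,\qquad\Pi:=V+\tfrac12\psi^{\rm T}K^{\rm u}\psi. \tag{16}
$$

Moreover, $\int_0^1v^{\rm T}Dv\,dt=\lim\Delta(y_k)/|F(y_k)|^2=0$. Thus $v$ vanishes at all joints that are not free.

Consider a manipulator $i$ with a free joint $p$. Its rows $j\ne p$ in (16) read $M_{i,jp}\ddot v_{i,p}=0$, so coupling gives $\ddot v_{i,p}=0$. Row $p$ then gives $v_{i,p}=0$. Hence $v=0$, a contradiction. This proves (15).

By (13) and (14), $|F|\ge cU^\mu$ on $\Omega_\delta$. If $U_k>0$, concavity and (15) yield

$$
U_k^{1-\mu}-U_{k+1}^{1-\mu}\ge(1-\mu)U_k^{-\mu}\Delta(y(k))\ge c|F(y(k))|\ge c\int_k^{k+1}|\dot y|\,dt.
$$

If $U_k=0$, the solution is stationary. Summing shows that the trajectory has finite length. It therefore converges, and its limit is in $\Gamma_0$ by part (i).

*Part (iii).* Under the two stated conditions, (14) and (15) give $\Delta\ge cU$ on some $\Omega_\delta$. This implies the exponential bound.

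Conversely, the exponential bound provides a time $T$ such that, for all $y$ near $\Gamma_0$,

$$
\tfrac12U(y)\le\int_0^T\dot q^{\rm T}D\dot q\,dt\le C|F(y)|^2. \tag{17}
$$

Taking $y=(\theta,0,0)$ and using (14) gives $V\le C|\nabla V|^2$ near $Z_0$.

Suppose that coupling fails at some $\theta\in Z_0$ for the free joint $p$ of manipulator $i$. Start from $(\theta,0,\dot q)$, where the only nonzero velocity is $\dot q_{i,p}=\varepsilon$. In the corresponding solution of (16), this joint oscillates alone. The nonlinear solution therefore has $D\dot q=O(\varepsilon^2)$ on $[0,T]$, and the integral in (17) is $O(\varepsilon^4)$. This contradicts (17) for small $\varepsilon$, since $U(y)=\tfrac12M_{i,pp}\varepsilon^2$. $\square$

### 3.4 Controller Design and Global Stability Analysis

The global result uses the following assumption.

**Assumption 1.**

- **H1.** The graph $\mathcal G$ is connected. For the distance-based method, $(\mathcal G,x^*)$ is also rigid with positive edge lengths.
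- **H2.** The set $\mathcal S_W$ is nonempty, and $Z_*\cap X=\emptyset$.

Problem 2.1 has no solution if $\mathcal S_W$ is empty. By Theorem 3.1, the rest of H2 is necessary even for local convergence under (10).

Each manipulator makes decisions at the ticks of its own deterministic clock. The clocks need not be synchronized. We only require constants $h>0$ and $\nu\in\mathbb N$ such that every interval $(kh,(k+1)h]$, $k=0,1,\dots$, contains between $1$ and $\nu$ ticks of each clock. The manipulators need not know these constants.

Choose $\bar s>0$, $\lambda\in(0,1)$, and a nondecreasing function $\varphi:[0,\infty)\to[0,1]$ such that

$$
\varphi(s)>0\ \text{ for } s>0,\qquad \varphi(s)=O(s^r)\ \text{ as } s\to0,\ \text{for every } r. \tag{18}
$$

An example is $\varphi(s)=e^{-1/s}$ with $\varphi(0)=0$. Put $s_i=|\dot q_i|^2+|\psi_i|^2$, so that $cs_i\le E_i\le Cs_i$.

A manipulator has three modes, called *formation*, *parking* and *relocation*, and starts in formation mode. To *relocate* means to enter relocation mode with the set-point $\gamma_i=\theta_i+\xi$, where $\xi$ is drawn uniformly from $[-\pi,\pi]^{d_i}$. At each tick, the manipulator applies the one rule that belongs to its current mode. All random draws are independent.

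- **R1 (formation).** If $s_i>\bar s$, enter parking mode, with $\gamma_i$ a point of $(2\pi\mathbb Z)^{d_i}$ nearest to $\theta_i$. Otherwise, relocate with probability $\varphi(g_i+s_i)$.
- **R2 (parking).** Relocate if $s_i\le\bar s$.
- **R3 (relocation).** Return to formation mode with probability $\lambda$.

In all other cases, the mode and the set-point are kept. Let $\Gamma_*=\{y:\theta\in Z_*,\ \psi=0,\ \dot q=0\}$.

**Theorem 3.2.** *Consider the manipulators of Section 2.1 under Assumption 1. Apply (4) with*

$$
f_i=\begin{cases}\nabla_iV(\theta)&\text{in formation mode},\\ k_P(\theta_i-\gamma_i)&\text{in parking or relocation mode},\end{cases} \tag{19}
$$

*with any positive gains and with the modes switched by R1–R3. Then, for every initial state, Problem 2.1 is solved with probability one.*

*More precisely, there is a random time $T_*$, with $\mathbb E[T_*^r]<\infty$ for every $r\ge1$, after which all manipulators stay in formation mode. Almost surely, $y(t)\to\Gamma_*$ and*

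$$
U(y(t))\le C(1+t-T_*)^{-a}\qquad\text{for } t\ge T_*,
$$

*with deterministic constants $a,C>0$. The probability that any mode change occurs tends to zero as $y(0)$ approaches $\Gamma_*$.*

**Remark 3.2.** For the two-link teams of [11], with $\alpha_{i,2}\ne\alpha_{i,3}$ for the PA manipulators and a graph satisfying H1, the only remaining condition is the necessary one, $\mathcal S_W\neq\emptyset$. Parts (ii) and (iii) of Theorem 3.1 also describe the motion after $T_*$.

**Remark 3.3.** The controller uses no inertial parameters, no messages, and no knowledge of $N$ or of a point of $\mathcal S_W$. In the distance-based method, it can be implemented in unaligned frames of the same handedness. The test (9) does require the desired signed angles between the edges at vertex $i$. Some such information is needed, since edge lengths do not distinguish a shape from its mirror image.

**Proof.** Fix the initial state, and call the multiples of $h$ *grid times*. Probabilities of future events are conditional on the past, and all bounds are uniform in that past.

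*Step 1: A deterministic energy bound.* The gradient $\nabla V$ is bounded on $\mathbb T^d$. In formation mode, (6) therefore gives

$$
\dot E_i\le c_F:=\max|\nabla V|^2/(4k_D).
$$

In the other two modes, $H_i$ does not increase. On entering either of them, $H_i\le E_i+c_P$, where $c_P=k_P\pi^2d/2$.

Let $\bar E$ bound all $E_i(0)$ and all values of $E_i$ on $\{s_i\le\bar s\}$. Relocation starts only when $s_i\le\bar s$, so $H_i\le\bar E+c_P$ in that mode.

In formation mode, at most $2h$ time units have passed since the initial time, a return from relocation, or a tick with $s_i\le\bar s$. Hence $E_i\le\bar E+c_P+2hc_F$ in that mode. Parking is entered only from formation mode, so during parking

$$
H_i\le\bar H:=\bar E+2c_P+2hc_F.
$$

Thus $y$, $U$ and all $f_i$ are bounded independently of time and of the random draws.

*Step 2: Staying near the desired set.* Apply Theorem 3.1(i) with $Z_0=Z_*$, and use the sets $\Omega_\delta$ from its proof. Take $\delta$ so small that all $s_i\le\bar s$ on $\Omega_\delta$. Call the network *captured* if $y\in\Omega_\delta$ and all manipulators are in formation mode.

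The function $g_i+s_i$ vanishes on $\Gamma_*$. By L1, it is at most $CU^b$ on $\Omega_{\delta_0}$ for some $b>0$. By (18), we then have $\varphi(g_i+s_i)\le C_rU^r$ on $\Omega_{\delta_0}$ for every $r\ge1$.

Suppose that the network is captured at time $t$. Until the next mode change,

$$
U(y(t+\tau))\le\min\{\delta,\ C(1+\tau)^{-a}\}.
$$

Hence the probability that the first change occurs at a given tick at time $t+\tau$ is at most $C_r\delta(1+\tau)^{-r-1}$, for every $r\ge1$. Summing over the ticks gives

$$
\mathbb P\big(\text{the next mode change occurs in }(t+\tau,\infty)\big)\le C_r\delta(1+\tau)^{-r},\qquad\tau\ge0, \tag{20}
$$

where $C_r$ does not depend on $\delta$. Taking $t=\tau=0$ and letting $\delta\to0$ proves the last assertion of the theorem.

Now fix $\delta$ so small that $C_1\delta\le1/2$ and all $\varphi(g_i+s_i)\le1/2$ on $\Omega_\delta$. A captured network then remains captured forever with probability at least $1/2$.

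*Step 3: Returning to formation mode.* For $\kappa>0$, call the network *ready* if

- no manipulator is parking,
- $\operatorname{dist}(y,\Gamma_*)\le\kappa$, and
- $|\theta_i-\gamma_i|\le\kappa$ for every relocating manipulator.

Suppose that the network is ready at a grid time $t$, and let $\bar y\in\Gamma_*$ be nearest to $y(t)$. Since $\nabla V$ vanishes on $Z_*$, we have $|\dot y|\le C(|y-\bar y|+\kappa)$ as long as no manipulator leaves formation mode. Under this condition, Gronwall's inequality gives $|y-\bar y|\le C\kappa$ on $[t,t+h]$.

Fix $\kappa$ so small that this bound implies $y\in\Omega_\delta$. At each tick in $(t,t+h]$, require a relocating manipulator to return to formation mode, and a manipulator in formation mode to stay there. Each requirement is met with conditional probability at least $\min\{\lambda,1/2\}$. Hence the network is captured at time $t+h$ with probability at least $\min\{\lambda,1/2\}^{N\nu}$.

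*Step 4: Becoming ready.* Fix $\theta^\circ\in Z_*$ and a small $\varepsilon>0$. Call a set-point of manipulator $i$ *good* if it lies within $\varepsilon$ of $\theta_i^\circ$ modulo $2\pi$. By H2, for small $\varepsilon$ the good set-points and $0$ form a compact set disjoint from $X_i$.

By Step 1 and Lemma 3.2, there is a multiple $T_\varepsilon$ of $h$ with the following property. A manipulator that has been parking, or relocating with a good set-point, for at least $T_\varepsilon$ time units has $H_i\le\varepsilon^2$. Put

$$
W=T_\varepsilon+\lceil1/\varepsilon\rceil h.
$$

Given a grid time $t_0$, let $A$ be the event that the following hold during $(t_0,\,t_0+(3N+1)W]$.

- (a) Every manipulator that is relocating at $t_0$ returns to formation mode at its next tick.
- (b) Every newly drawn set-point is good, and the manipulator then stays in relocation mode.
- (c) No manipulator stays in formation mode at a tick at which $g_i+s_i>\varepsilon$.

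A drawn set-point is uniform modulo $2\pi$, so it is good with probability at least some $\beta_\varepsilon>0$. At each tick, the outcome therefore complies with (a)–(c) with conditional probability at least $\beta_\varepsilon\min\{\lambda,1-\lambda,\varphi(\varepsilon)\}$. There are at most $N\nu(3N+1)W/h$ ticks. Thus $\mathbb P(A)$ has a positive lower bound independent of $t_0$ and of the past.

We claim that, for small $\varepsilon$, the event $A$ forces the network to be ready at some grid time of this period. The constants in the $O(\cdot)$ terms below come from Step 1 and do not depend on $\varepsilon$.

On $A$, each manipulator changes mode at most three times. The longest possible sequence is relocation, formation, parking, relocation. Hence one of the $3N+1$ consecutive windows of length $W$ contains no mode change. Let $J$ be the last $\lceil1/\varepsilon\rceil h$ time units of that window.

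No manipulator is parking on $J$. Indeed, it would have $H_i\le\varepsilon^2$, hence $s_i\le\bar s$, and R2 would change its mode. By (a) and (b), every relocating manipulator has a good set-point, so it has $H_i\le\varepsilon^2$ on $J$. It follows from (6) that, on $J$,

$$
\dot U=-\dot q^{\rm T}D\dot q+\sum_{i\ \text{relocating}}(\nabla_iV-f_i)^{\rm T}\dot\theta_i=-\dot q^{\rm T}D\dot q+O(\varepsilon).
$$

Since $U$ is bounded, $\int_J\dot q^{\rm T}D\dot q\,dt=O(1)$. One of the $\lceil1/\varepsilon\rceil$ grid intervals $I=(t_1-h,t_1]$ in $J$ therefore satisfies

$$
\int_I\dot q^{\rm T}D\dot q\,dt=O(\varepsilon),\qquad\text{and hence}\qquad\int_I|\dot\theta|\,dt=O(\sqrt\varepsilon).
$$

Consequently, all $g_i$ vary by $O(\sqrt\varepsilon)$ on $I$. By (6), so do all $E_i$.

Every manipulator in formation mode has a tick in $I$, and $g_i+s_i\le\varepsilon$ at that tick by (c). Therefore, at time $t_1$:

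- every manipulator has $s_i=O(\sqrt\varepsilon)$;
- those in formation mode have $g_i=O(\sqrt\varepsilon)$;
- those in relocation mode have $|\theta_i-\gamma_i|=O(\varepsilon)$ and $\operatorname{dist}(\theta_i,\theta_i^\circ)=O(\varepsilon)$.

In particular, the continuous function

$$
\theta\longmapsto\max_i\min\{g_i(\theta),\ \operatorname{dist}(\theta_i,\theta_i^\circ)\}
$$

is $O(\sqrt\varepsilon)$ at $\theta(t_1)$. By Lemma 3.3, it vanishes only on $Z_*$. Since $\mathbb T^d$ is compact, $\operatorname{dist}(\theta(t_1),Z_*)\to0$ uniformly as $\varepsilon\to0$. This proves the claim, and we fix such an $\varepsilon$.

Apply Step 3 at the first ready grid time of the period, and put $T=(3N+1)W+h$. We obtain $\rho>0$ such that, for every grid time $t_0$,

$$
\mathbb P\big(\text{the network is captured at some grid time in }(t_0,t_0+T]\big)\ge\rho. \tag{21}
$$

*Step 5: Repeated attempts.* Define stopping times $\tau_k$, with values in the grid or equal to $\infty$, starting from $\tau_0=0$. If $\tau_k=\infty$, put $\tau_{k+1}=\infty$. Otherwise, let $\sigma_k$ be the first grid time in $(\tau_k,\tau_k+T]$ at which the network is captured.

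- If there is no such time, put $\tau_{k+1}=\tau_k+T$.
- If a mode change follows $\sigma_k$, let $\tau_{k+1}$ be the first grid time at or after the first such change.
- If no mode change follows $\sigma_k$, put $\tau_{k+1}=\infty$.

By (21) and Step 2, $\mathbb P(\tau_k<\infty)\le(1-\rho/2)^k$. Hence there is almost surely a last finite $\tau_k$. Let $T_*$ be the corresponding $\sigma_k$.

Let $\eta_k=\tau_{k+1}-\tau_k$ if $\tau_{k+1}<\infty$, and $\eta_k=0$ otherwise. Since (20) holds for every exponent,

$$
\mathbb E[\eta_k^r]\le C_r\,\mathbb P(\tau_k<\infty)\le C_r(1-\rho/2)^k.
$$

As $T_*\le T+\sum_k\eta_k$, Minkowski's inequality gives $\mathbb E[T_*^r]<\infty$.

After $T_*$, the network follows (10) inside $\Omega_\delta$. Theorem 3.1(i) gives the stated decay and $y(t)\to\Gamma_*$. In particular, $\dot q\to0$, $\psi\to0$ and $\theta\to Z_*$. Since $|x^{\rm end}-\widehat x(\theta)|\le C|\psi|$, we conclude that $x^{\rm end}\to\mathcal S_W$. $\square$

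## 4 Examples

All manipulators in this section have two links and no friction.

### 4.1 The Virtual Springs Alone Can Fail

Consider three AP manipulators on the path $1$–$2$–$3$, using the displacement-based method with $k_S=I$. Choose the bases and link lengths so that the points $z_i=\widehat x_i-x_i^*$ move on circles with

$$
\text{centers }(-1,0),\ (1,0),\ (0,\sigma)\qquad\text{and radii }\sqrt2,\ \sqrt2,\ 1-\sigma,
$$

where $\sigma\ge0$ is small. Then $V=\frac12(|z_1-z_2|^2+|z_2-z_3|^2)$. All three circles contain $(0,1)$, so Assumption 1 holds. The first two meet only at $(0,\pm1)$, and the third contains $(0,-1)$ only when $\sigma=0$.

For $\sigma=0$, let $\theta^\flat$ be the isolated zero of $V$ at which all $z_i=(0,-1)$. Take a small closed ball $Q$ about $\theta^\flat$, and let $3\eta>0$ be the minimum of $V$ on $\partial Q$. For small $\sigma>0$, continuity gives $V(\theta^\flat)<\eta$ and $V>2\eta$ on $\partial Q$. Moreover, $V$ now has no zero in $Q$.

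Under (10), every solution with $\theta(0)$ in the interior of $Q$ and $U(y(0))<2\eta$ keeps $\theta$ in $Q$. LaSalle's principle and Lemma 3.1 give $\psi\to0$, so $x^{\rm end}\not\to\mathcal S_W$. Thus the controller of [11] fails on an open set of initial states. The controller (19) succeeds almost surely from each of them.

The minimizer of $V$ on $Q$ gives an equilibrium with $e\ne0$. Since the graph is a tree, $\partial V/\partial\widehat x\ne0$ there. After a rotation of the world frame, none of the manipulators is parallel to a coordinate axis at this equilibrium. The chain-rule step in [11] would give $\partial V/\partial\widehat x=0$ at every equilibrium with this property, so that step is not valid. In the proof of Theorem 3.1, its role is played by (13).

### 4.2 Identical Deterministic Controllers Can Fail

Take two identical AP manipulators of total length $L$, with bases $(\pm b,0)$, where $0<b<L$. Let each be the image of the other under the half-turn about the origin. Prescribe a distance $\ell\in(0,2(L-b))$ between the end-effectors. The two reachable circles intersect, so every distance in $[0,2(L+b)]$ is reachable. Hence Assumption 1 holds.

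Suppose that both manipulators run the same deterministic law in their own frames, and that closed-loop solutions are unique. The law may use memory, a common clock and communication. From identical initial states, symmetry gives $x_2^{\rm end}(t)=-x_1^{\rm end}(t)$ for all $t$. Every point of $\mathcal W$ with this symmetry has $|x_1-x_2|\ge2(L-b)>\ell$. Therefore $x^{\rm end}\not\to\mathcal S_W$.

Convergence from every initial state thus requires some way of breaking symmetry, such as the random draws in R1–R3. This is a mechanical version of the classical symmetry argument for anonymous networks [1].

### 4.3 The Network Simulated in [11]

The manipulators simulated in [11] have $\alpha_{i,2}\approx0.108$ and $\alpha_{i,3}\approx0.092$. Since $\alpha_{i,2}>\alpha_{i,3}$, every posture is coupled and $X=\emptyset$. The desired framework is a square with one diagonal, which satisfies H1.

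Consequently, for every assignment of fully-actuated, AP and PA types for which the square is reachable, (19) achieves it almost surely from every initial state. By Theorem 3.1(ii), the joint angles also converge.

## 5 Conclusion

We studied end-effector formations of gravity-free planar manipulators with flexible joints, each with an active joint and at most one free joint. For the virtual-spring controller of [11], exceptional postures are the only obstruction to local asymptotic stability, and exponential decay of the energy has an exact criterion. Under Assumption 1, a randomized local rule extends convergence to every initial state, with probability one and without communication.

Our bound on the switching time depends on the network and on the initial energy, and we do not claim that it is polynomial in $N$. Quantitative bounds, manipulators with several free joints, and the stabilization of exceptional postures by other controllers are not settled here.

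## Appendix A. Proof of Lemma 3.1

We omit the index $i$. If the manipulator is at rest on the interval, then (5) gives $f=0$ and $\psi=0$, so $E=0$.

Otherwise, there is a free joint $p$, and it is the only joint that moves. The entries $w_j$, $j\ne p$, are then constant. By (2), $M_{pp}$ does not depend on $q_p$. Lagrange's equations reduce to

$$
M_{pp}\ddot q_p+K_{pp}q_p=0, \tag{A.1}
$$

$$
\frac{d}{dt}\big(M_{jp}\dot q_p\big)-\frac12\frac{\partial M_{pp}}{\partial q_j}\dot q_p^2+w_j=0,\qquad j\ne p. \tag{A.2}
$$

Thus $q_p=A\cos(\omega t+\phi)$ with $A,\omega>0$. Extend this formula to all real $t$, keeping the other angles fixed. By analyticity, (A.2) continues to hold.

Suppose that $p>1$. Since $M$ is independent of $q_1$, equation (A.2) with $j=1$ shows that $M_{1p}\dot q_p$ is affine in $t$. It is also periodic and has zeros, so it vanishes identically. Hence $M_{1p}=0$ for all $q_p\in(-A,A)$.

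On the other hand, (2) gives

$$
M_{1p}=M_{pp}+(o_p-o_1)^{\rm T}\sum_{l\ge p}m_l(c_l-o_p)=M_{pp}+b_1\cos q_p+b_2\sin q_p
$$

with constants $b_1,b_2$. Indeed, $o_p-o_1$ is fixed, while the sum rotates rigidly with $q_p$. Since $M_{pp}>0$, this function cannot vanish on an interval. Therefore $p=1$.

Now $M_{j1}$ and $\partial M_{11}/\partial q_j$ are constant. The functions $\ddot q_1$, $\dot q_1^2$ and $1$ are linearly independent, so (A.2) gives

$$
M_{j1}=\frac{\partial M_{11}}{\partial q_j}=w_j=0\qquad\text{for all } j\ge2.
$$

Thus $f=0$, all passive angles other than $q_1$ vanish, and $\theta$ is exceptional.

Conversely, let $\theta$ be exceptional, let $f=0$, and let the passive angles other than $q_1$ be zero. Then every term of (A.2) vanishes. Every solution of (A.1) with $p=1$ therefore gives a solution of (5). $\square$

## Appendix B. Proof of Lemma 3.2

Regard $(\gamma_i\bmod2\pi,\ \theta_i-\gamma_i,\ \psi_i,\ \dot q_i)$ as the state. The states with $\gamma_i\in\mathcal K$ and $\varepsilon\le H_i\le\bar H$ form a compact set. The decrease of $H_i$ over one time unit is a continuous function on this set.

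If this decrease were zero at some state, then $D_i\dot q_i=0$ on $[0,1]$ and $f_i$ would be constant there. Lemma 3.1 would give $f_i=0$, so that $\theta_i=\gamma_i\notin X_i$, and hence $E_i=0$. This contradicts $H_i\ge\varepsilon$.

The decrease is therefore at least some $c>0$ on the whole set. Since $H_i$ is nonnegative and nonincreasing, $T=\lceil\bar H/c\rceil+1$ has the required property. $\square$

## Appendix C. Proof of Lemma 3.3

Put $x=\widehat x(\theta)$, $x^\circ=\widehat x(\theta^\circ)\in\mathcal S$ and $\mathcal A=\{i:g_i(\theta)=0\}$. Then $x_j=x_j^\circ$ for $j\notin\mathcal A$.

For each $i\in\mathcal A$, there is a motion $T_i(z)=R_iz+b_i$, with $R_i\in\mathcal R$, such that $x_j=T_i(x_j^\circ)$ for all $j\in\mathcal N_i\cup\{i\}$. If $i,j\in\mathcal A$ are adjacent, then $T_i$ and $T_j$ agree at $x_i^\circ$ and $x_j^\circ$. These points are distinct in the distance-based method, and the motions are translations in the displacement-based method. In either case, $T_i=T_j$.

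Hence each connected component $\mathcal C$ of the subgraph induced by $\mathcal A$ has a single motion $T_{\mathcal C}$. If $\mathcal A$ contains all vertices, connectedness gives $x\in\mathcal S$. The same propagation argument appears in [15, Proposition 1].

Otherwise, every component $\mathcal C$ has a neighbor outside $\mathcal A$, and $T_{\mathcal C}$ fixes $x_j^\circ$ for every such neighbor $j$. In the displacement-based method, $T_{\mathcal C}$ is then the identity, so $x=x^\circ$.

In the distance-based method, $T_{\mathcal C}$ is either the identity or a rotation about a point at which all these $x_j^\circ$ lie. Decrease the angles of all these rotations continuously to zero, keeping the vertices outside $\mathcal A$ fixed. Edges inside a component move rigidly, and every edge leaving a rotating component ends at its center of rotation. All edge lengths are therefore preserved.

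Thus $x$ is joined to $x^\circ$ by a path in $\{x':f_{\mathcal G}(x')=f_{\mathcal G}(x^*)\}$. The set $\mathcal S$ is closed in this set, and it is open in it by rigidity. Hence $x\in\mathcal S$, that is, $\theta\in Z_*$. $\square$
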